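\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Exact Dimension Thresholds for Strong Convergence of the
Split Variational Inequality Algorithm on Linear Least-Squares Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Censor, Gibali and Reich proved weak convergence of their algorithm for the
Split Variational Inequality Problem (SVIP). We determine the dimensions $m$
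for which the convergence must be strong when the SVIP is consistent, its
first problem is a linear least-squares problem in Hilbert space, and its
second problem is posed in $\R^m$. If the second problem is a convex
feasibility problem, then the convergence is strong for $m\le2$, whatever the
closed convex set. If it is a variational inequality with an inverse strongly
monotone operator, then the convergence is strong for $m=1$. Both bounds are
exact for every solvable, ill-posed, unconstrained least-squares problem. With
a suitable linear map between the spaces, one exponential cone constraint in
$\R^3$, or the minimization of one convex function with Lipschitz gradient on
$\R^2$, destroys strong convergence for an open and dense set of starting
points. We deduce corresponding thresholds for the projected Landweber method
and for cyclic projections onto two subspaces and a convex cylinder.
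\end{abstract}

\section{Introduction}

This paper asks how far the weak convergence theorem of Censor, Gibali and
Reich \cite{CGR} for the \textit{Split Variational Inequality Problem} (SVIP)
can be improved to strong convergence. The data are real Hilbert spaces $H_1$
and $H_2$, operators $f$ on $H_1$ and $g$ on $H_2$, nonempty closed convex sets
$C\subseteq H_1$ and $Q\subseteq H_2$, and a bounded linear map
$A:H_1\to H_2$. Write $SOL(C,f)$ for the set of all $z\in C$ with
$\ip{f(z)}{x-z}\ge0$ for every $x\in C$. The SVIP asks for a point of
\begin{equation}
\Gamma:=\{z\in SOL(C,f)\mid Az\in SOL(Q,g)\}.
\end{equation}
With $U:=P_C(I-\lambda f)$ and $T:=P_Q(I-\lambda g)$, where $P_C$ and $P_Q$ are
the metric projections, the method of \cite[Algorithm 6.1]{CGR} reads as
follows.

\begin{algorithm}\label{alg}\mbox{}

\textbf{Initialization:} Fix $\lambda>0$, $\gamma>0$ and $x^0\in H_1$.

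\textbf{Iterative step:} For $k\ge0$, put
\begin{equation}
x^{k+1}=U\bigl(x^k+\gamma A^*(T-I)(Ax^k)\bigr).
\end{equation}
\end{algorithm}

We take the first problem to be linear and the second to be
finite-dimensional. Thus $f(x)=Mx-b$, where $M$ is self-adjoint and positive
semidefinite, and $H_2=\R^m$. Each of the two problems is then solved in norm
by its own iteration, and the question is whether coupling them preserves
this.

Fix such an $f$ with $b\in\ran M$, and let $C=H_1$. Consider all choices of
$A$, $Q$ and an inverse strongly monotone $g$ with $\Gamma\ne\emptyset$, and
all step sizes in the usual range (Condition \ref{c:steps}). If $\ran M$ is
closed, strong convergence is easy to prove. If it is not closed, the answer
does not depend on $f$:
\begin{center}
\begin{tabular}{l|ccc}
second problem & $m=1$ & $m=2$ & $m\ge3$\\ \hline
feasibility ($g=0$) & always strong & always strong & can fail\\
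variational inequality & always strong & can fail & can fail
\end{tabular}
\end{center}
The positive entries need no regularity, symmetry or interior point
assumption, and they also hold when $C$ is a closed affine subspace. In the
counterexample with $g=0$, the set $Q$ is a translate of the exponential cone
of conic optimization. In the counterexample with $m=2$, we have $Q=\R^2$ and
$g$ is the gradient of a convex function. Each example works for all admissible
step sizes, and the starting points for which strong convergence fails form an
open dense set.

Section \ref{s:context} places the question among earlier results, and Section
\ref{s:prelim} collects the standing assumptions and basic estimates. The
positive theorems are proved in Section \ref{s:pos} and the counterexamples are
built in Section \ref{s:neg}. Section \ref{s:app} applies them to two classical
methods. The ideas that we borrow are identified after Theorems \ref{t:plane}
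and \ref{t:all}.

\section{A linear inverse problem with a finite-dimensional side
problem}\label{s:context}

The SVIP was proposed in \cite{CGR} as an instance of a \textit{Split Inverse
Problem}, in which two inverse problems, possibly of different kinds, are
linked by a linear map. A basic choice for the first one is the minimization of
$\frac12\|Xx-d\|^2$, with $X$ bounded and linear. Its gradient is $f(x)=Mx-b$
with $M=X^*X$ and $b=X^*d$, and the problem is called \textit{ill-posed} if
$\ran M$ is not closed. This is so whenever $X$ is compact and has infinite
rank. For $C=H_1$, the operator $U$ is a step of Landweber's method
\cite{Landweber}, which converges strongly whenever a solution exists. A second
problem in $\R^m$ expresses prior knowledge about $m$ linear functionals of the
unknown.

For general data, only weak convergence can be expected. Genel and
Lindenstrauss \cite{GL} showed this for averaged iterations, Baillon
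\cite{Baillon} for convex gradient flows, G\"uler \cite{Guler} for the proximal
point method, and Hundal \cite{Hundal} for alternating projections. Hundal's
construction was simplified by Matou\v skov\'a and Reich \cite{MR} and,
recently, by Bauschke and Tung \cite{BT}. For its consequences for other
methods see \cite{BMR,BuiC,BLW}. It is an instance of Algorithm \ref{alg} with
$f=0$, $g=0$ and $m=1$, in which $C$ is a specially designed cone generated by
an infinite-dimensional curve. In all these examples the nonlinear part of the
iteration depends on infinitely many coordinates, so they do not decide our
question.

On the positive side, Byrne, Censor, Gibali and Reich \cite[Theorem
4.3]{BCGR} obtained strong convergence of the resolvent version of the
algorithm for odd operators, using a theorem of Baillon, Bruck and Reich
\cite{BBR}. Cegielski, Reich and Zalas \cite{CRZ} derived strong convergence of
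such methods from regularity properties of the operators and sets. Borwein,
Sims and Tam \cite{BST} studied a lattice cone together with an affine subspace
of finite codimension, so that it is the linear constraint which involves
finitely many functionals. In our setting $Q$ need not be symmetric. Moreover,
in the ill-posed case there are bounded sequences $\{z^n\}$ with
$z^n-Uz^n\to0$ and $\dist(z^n,\Fix U)=1$, so regularity fails as well.

\section{Preliminaries}\label{s:prelim}

Weak and strong convergence are denoted by $\rightharpoonup$ and $\to$. An
operator $h$ is \textit{$\alpha$-inverse strongly monotone} ($\alpha$-ISM),
where $\alpha>0$, if $\ip{h(x)-h(y)}{x-y}\ge\alpha\|h(x)-h(y)\|^2$ for all $x$
and $y$. It is \textit{averaged} if, for some $c>0$ and all $x$ and $y$,
\[
\|h(x)-h(y)\|^2\le\|x-y\|^2-c\|(I-h)(x)-(I-h)(y)\|^2 .
\]
We use the following standard facts; see \cite[Chapters 4 and 5]{BC}. A metric
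projection $P$ is averaged and $I-P$ is $1$-ISM. If $h$ is nonexpansive, then
$I-h$ is $\frac12$-ISM. A composition of averaged operators is averaged, and
its fixed points are their common fixed points, provided there are any. The
iterates of an averaged operator with a fixed point converge weakly to a fixed
point. Finally, $\Fix U=SOL(C,f)$ and $\Fix T=SOL(Q,g)$.

Put $L:=\|A\|^2$. Our results are proved under the next two conditions.

\begin{condition}\label{c:data}
$f(x)=Mx-b$, where $M$ is bounded, linear, self-adjoint and positive
semidefinite; $C$ is a closed affine subspace of $H_1$; $H_2=\R^m$; $g$ is
$\alpha$-ISM; and $\Gamma\ne\emptyset$.
\end{condition}

\begin{condition}\label{c:steps}
$\lambda>0$, $\gamma>0$ and $\lambda\|M\|<2$. In addition, either
$\lambda\le2\alpha$ and $\gamma L<1$, or $g=0$ and $\gamma L<2$.
\end{condition}

Define
\begin{equation}
N:=\lambda M,\qquad G:=\gamma(I-T),\qquad S:=I-A^*GA,\qquad R:=US,
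\end{equation}
so that $x^{k+1}=Rx^k$. Weak convergence is known \cite{CGR,Moudafi,BCGR}. We
recall the argument because we need its inequalities.

\begin{lemma}\label{l:weak}
Under Conditions \ref{c:data} and \ref{c:steps}, $R$ is averaged and
$\Fix R=\Gamma$. Hence $\{x^k\}$ converges weakly to some $x^*\in\Gamma$.
\end{lemma}

\begin{proof}
The operator $T$ is nonexpansive, and it is a projection if $g=0$. So $G$ is
$\nu$-ISM with $2\nu>L$: take $\nu=1/(2\gamma)$ in the first alternative of
Condition \ref{c:steps} and $\nu=1/\gamma$ in the second. Expanding squares
gives
\begin{align}
\|Sx-Sy\|^2&\le\|x-y\|^2-(2\nu-L)\|G(Ax)-G(Ay)\|^2,\label{e:S}\\
\|(I-N)x\|^2&\le\|x\|^2-(2-\|N\|)\|N^{1/2}x\|^2.\label{e:N}
\end{align}
Thus $S$ and $U$ are averaged. Taking $y\in\Gamma$ in \eqref{e:S} shows that
$\Fix S=\{x\mid G(Ax)=0\}$. Therefore $\Fix R=\Fix U\cap\Fix S=\Gamma$.
\end{proof}

In the rest of this section and in Section \ref{s:pos}, we move the origins of
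$H_1$ and $H_2$ to $x^*$ and $Ax^*$, and we drop the starting point. Since
$f(x^*)$ is orthogonal to $C-x^*$, we then have
\begin{equation}\label{e:norm}
C\text{ is a subspace},\quad U=P_C(I-N),\quad G(0)=0,\quad
x^k\in C,\quad x^k\rightharpoonup0,
\end{equation}
and $0\in Q$. Set
\begin{equation}
d^k:=x^{k+1}-x^k,\quad w^k:=G(Ax^k),\quad
r^k:=(w^k,N^{1/2}Sx^k)\in H_2\times H_1 .
\end{equation}
Let $\rho:=\min\{2\nu-L,\,2-\|N\|\}>0$. Applying \eqref{e:S} and \eqref{e:N}
to the pairs $(x^k,0)$ and $(x^{k+1},x^k)$, we obtain
\begin{equation}\label{e:two}
\rho\|r^k\|^2\le\|x^k\|^2-\|x^{k+1}\|^2,\qquad
\rho\|r^{k+1}-r^k\|^2\le\|d^k\|^2-\|d^{k+1}\|^2 .
\end{equation}
In particular, $\sum_k\|r^k\|^2<\infty$. We also have
\begin{equation}\label{e:d}
d^k=-P_C(A^*w^k+NSx^k),\qquad x^k=Sx^k+A^*w^k .
\end{equation}

\begin{lemma}\label{l:closed}
If Conditions \ref{c:data} and \ref{c:steps} hold, $C=H_1$ and $\ran M$ is
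closed, then $\{x^k\}$ converges strongly.
\end{lemma}

\begin{proof}
Since $r^k\to0$, \eqref{e:d} gives $Mx^k\to0$. As $\ran M$ is closed, the
component of $x^k$ orthogonal to $\ker M$ tends to $0$. By \eqref{e:d}, the
component in $\ker M$ stays in the finite-dimensional affine space
$P_{\ker M}(x^0+\ran A^*)$, where weak convergence is strong.
\end{proof}

\section{Strong convergence when the second space is a line or a
plane}\label{s:pos}

The first lemma says that, when a step is tested against any later iterate, the
linear problem contributes only a summable error. After it, the operator $M$
plays no further role in this section.

\begin{lemma}\label{l:test}
Assume Conditions \ref{c:data} and \ref{c:steps}, the normalization
\eqref{e:norm}, and one of the following:
\[
m=1\text{ and }p^k:=Ax^k,\qquad\text{or}\qquad
g=0\text{ and }p^k:=P_Q(Ax^k).
\]
Then there are numbers $\delta_k\ge0$ with $\sum_k\delta_k<\infty$ such that
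\begin{itemize}
\item[(a)] $x^k\rightharpoonup0$ and $p^k\to0$;
\item[(b)] each of $\|d^k\|^2$, $\|x^k\|^2-\|x^{k+1}\|^2$ and $\ip{w^k}{p^k}$
lies in $[0,\delta_k]$;
\item[(c)] $|\ip{d^k}{x^l}+\ip{w^k}{p^l}|\le\delta_k$ whenever $l\ge k$.
\end{itemize}
\end{lemma}

\begin{proof}
Assertion (a) holds because $H_2$ is finite-dimensional and $0\in Q$.

In both cases $G=\nabla\psi$ for a convex function $\psi\ge0$ with $\psi(0)=0$.
Indeed, if $m=1$, then $G$ is continuous and nondecreasing, and if $g=0$, then
$\psi=\frac\gamma2\dist^2(\cdot,Q)$. Put $\psi_k:=\psi(Ax^k)$. By convexity and
$\|Sx^k\|\ge\|x^{k+1}\|$,
\begin{equation}\label{e:psi}
0\le2\psi_k\le2\ip{w^k}{Ax^k}\le\|x^k\|^2-\|x^{k+1}\|^2+L\|w^k\|^2,
\end{equation}
and the right-hand side is summable.

Let $t_k:=\|r^{k+1}-r^k\|$. Below, $c_1,c_2,\dots$ do not depend on the
indices. From \eqref{e:d},
\begin{equation}\label{e:c1}
\|d^k\|\le c_1\|r^k\|,\qquad\|N^{1/2}x^k\|\le c_1\|r^k\|,\qquad
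\|N^{1/2}d^k\|\le c_1t_k .
\end{equation}
Convexity gives $-\ip{w^{k+1}}{Ad^k}\le\psi_k-\psi_{k+1}$. Since $d^k\in C$, it
follows that
\begin{align}
\|d^k\|^2&=-\ip{w^{k+1}}{Ad^k}+\ip{w^{k+1}-w^k}{Ad^k}
-\ip{N^{1/2}Sx^k}{N^{1/2}d^k}\nonumber\\
&\le\psi_k-\psi_{k+1}+c_2\|r^k\|t_k .\label{e:dk}
\end{align}
Put $V_n:=\sum_{k=0}^n(k+1)\|d^k\|^2$. Summation by parts in \eqref{e:two}
yields
\[
\rho\sum_{k=0}^n(k+1)^2t_k^2\le\sum_{k=0}^n(2k+1)\|d^k\|^2\le2V_n .
\]
Multiply \eqref{e:dk} by $k+1$, sum, and use the Cauchy--Schwarz inequality:
\[
V_n\le\sum_{k=0}^\infty\psi_k
+c_2\Bigl(\sum_{k=0}^\infty\|r^k\|^2\Bigr)^{1/2}(2V_n/\rho)^{1/2}.
\]
Hence $\{V_n\}$ is bounded and $\sum_k(k+1)^2t_k^2<\infty$. Let
$\bar t_k:=\sum_{l\ge k}t_l$. The dual form of Hardy's inequality
\cite[Theorem 331]{HLP} states that
$\sum_k\bar t_k^{\,2}\le4\sum_k(k+1)^2t_k^2$, so
$\sum_k\bar t_k^{\,2}<\infty$. Because $r^l\to0$, we have
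$\|r^l\|\le\bar t_k$ for all $l\ge k$. For such $l$, \eqref{e:d} and
\eqref{e:c1} give
\[
|\ip{d^k}{x^l}+\ip{w^k}{Ax^l}|=|\ip{N^{1/2}Sx^k}{N^{1/2}x^l}|
\le c_1\bar t_k^{\,2}.
\]
Together with \eqref{e:two}, \eqref{e:psi} and \eqref{e:c1}, this proves (b)
and (c) when $p^k=Ax^k$.

In the second case $Ax^l=p^l+w^l/\gamma$. This changes the left-hand side of
(c) by at most $\bar t_k^{\,2}/\gamma$, and it shows that
$\ip{w^k}{p^k}\le\ip{w^k}{Ax^k}$. Finally, $\ip{w^k}{p^k}\ge0$, because $w^k$
belongs to the normal cone of $Q$ at $p^k$ and $0\in Q$.
\end{proof}

Properties (a)--(c) survive the deletion of finitely many initial terms. They
also survive the multiplication of all $x^k$ by a positive number and of all
$w^k$ and $\delta_k$ by its square. We call the latter operation
\textit{rescaling}.

\begin{lemma}\label{l:imp}
Suppose that (a)--(c) hold and that $x^k\not\to0$. Rescale so that
$\|x^k\|\downarrow1$, and delete enough terms to have
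$\sum_k\delta_k\le\frac14$. Put $c^k:=-\sum_{i<k}w^i$. Then there is $k_0\ge1$
such that, for $l\ge k\ge k_0$,
\begin{equation}\label{e:imp}
\ip{c^k}{p^{k-1}}\ge\tfrac12,\qquad\ip{c^k}{p^k}\ge\tfrac12,\qquad
\ip{c^k}{p^l}\le2 .
\end{equation}
In particular, $\|c^k\|\to\infty$.
\end{lemma}

\begin{proof}
For $l\ge k-1$, summing (c) gives
\[
|\ip{x^k}{x^l}-\ip{x^0}{x^l}-\ip{c^k}{p^l}|\le\tfrac14 .
\]
Here $\ip{x^0}{x^l}\to0$. Both $\ip{x^k}{x^{k-1}}$ and $\|x^k\|^2$ tend to $1$,
and $\ip{x^k}{x^l}\le\|x^k\|^2$ for $l\ge k$. This proves \eqref{e:imp}. The
last assertion follows from $p^k\to0$.
\end{proof}

\begin{theorem}\label{t:line}
Assume Conditions \ref{c:data} and \ref{c:steps} with $m=1$. Then every
sequence generated by Algorithm \ref{alg} converges strongly to a point of
$\Gamma$.
\end{theorem}

\begin{proof}
We show that (a)--(c), with scalar $w^k$ and $p^k$, force $x^k\to0$. Otherwise
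Lemma \ref{l:imp} applies. By \eqref{e:imp}, the numbers $c^k$ and $p^k$,
$k\ge k_0$, are nonzero and all have the same sign, say positive. By (b),
$w^k\ge0$ for these $k$. So $\{c^k\}$ is eventually positive and nonincreasing,
which contradicts $|c^k|\to\infty$.
\end{proof}

In the plane, $p^k$ can move back and forth between the two boundary arcs of
$Q$ that meet at the limit. We show that $c^k$ can grow only by a small
relative amount between two such changes of side.

\begin{theorem}\label{t:plane}
Assume Conditions \ref{c:data} and \ref{c:steps} with $m=2$ and $g=0$. Then,
for any closed convex set $Q$, every sequence generated by Algorithm \ref{alg}
converges strongly to a point of $\Gamma$.
\end{theorem}

\begin{proof}
We use only (a)--(c) and the fact that $w^k$ is normal to $Q$ at $p^k$. Suppose
that $x^k\not\to0$.

If $Q$ has empty interior, then it lies in a line through $0$. Projecting each
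$w^k$ onto this line does not change any $\ip{w^k}{p^l}$, and the proof of
Theorem \ref{t:line} gives a contradiction. If $0$ is an interior point of $Q$,
then $w^k=0$ for large $k$, which contradicts Lemma \ref{l:imp}.

In the remaining case, rotate the coordinates $(s,y)$ so that the positive
$y$-axis meets the interior of $Q$. In an open neighborhood of $0$, the set $Q$
is then the epigraph of a convex Lipschitz function $q$ with $q(0)=0$. Delete
initial terms so that all $p^k$ lie in this neighborhood, and then apply Lemma
\ref{l:imp}. Let $s_k$ be the first coordinate of $p^k$, and call $k$
\textit{active} if $w^k\ne0$. For active $k$,
\[
p^k=(s_k,q(s_k)),\qquad w^k=u_k(a_k,-1),\qquad u_k>0,\quad
a_k\in\partial q(s_k).
\]
Put $\sigma_k:=a_ks_k-q(s_k)$. By (b),
\begin{equation}\label{e:sig}
0\le u_k\sigma_k=\ip{w^k}{p^k}\le\delta_k .
\end{equation}
For inactive $k$ put $u_k:=0$. The second coordinate of $c^k$ is
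$\Lambda_k:=\sum_{i<k}u_i$. The slopes $a_k$ are bounded and
$\|c^k\|\to\infty$, so
\begin{equation}\label{e:Lam}
\Lambda_k\to\infty .
\end{equation}
By \eqref{e:imp}, $p^k\ne0$ for $k\ge k_0$. Hence $s_k\ne0$ for active
$k\ge k_0$.

\medskip
\textit{Step 1: two contacts on the same side.} Let $k_0\le k<l$ be active,
with $s_ks_l>0$. We claim that
\begin{equation}\label{e:same}
-\ip{w^k}{p^l}\le3u_k\sigma_l .
\end{equation}
The function $s\mapsto\ip{c^k}{(s,q(s))}$ is convex, since $\Lambda_k\ge0$, and
it vanishes at $0$. By \eqref{e:imp}, it is at least $\frac12$ at $s_k$ and at
most $2$ at $s_l$. Therefore $s_l/s_k\le4$. Next, $\sigma_k\ge0$ and the
subgradient inequality at $s_l$ give
\[
a_ks_k\ge q(s_k)\ge a_ls_k-\sigma_l .
\]
Multiplying by $s_l/s_k\in(0,4]$, we get
$a_ks_l\ge a_ls_l-4\sigma_l=q(s_l)-3\sigma_l$. This is \eqref{e:same}, because
$-\ip{w^k}{p^l}=u_k(q(s_l)-a_ks_l)$.

\medskip
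\textit{Step 2: a block of indices on one side.} Let $k_0\le i<j$. Suppose that
$s_i,\dots,s_{j-1}$ are all negative or all nonnegative, and that
$\Delta:=\Lambda_j-\Lambda_i>0$. Put $E:=\sum_{k=i}^{j-1}\delta_k$. We claim
that some $l$ with $i\le l<j$ satisfies
\begin{equation}\label{e:block}
\Lambda_{l+1}-\Lambda_i\ge\Delta/2\qquad\text{and}\qquad
\|x^{l+1}-x^i\|\le5\sqrt E .
\end{equation}
Let $n\ge i$ be the first index with $\Lambda_{n+1}-\Lambda_i\ge\Delta/2$. Then
$\sum_{k=n}^{j-1}u_k>\Delta/2$. Among the active indices in
$\{n,\dots,j-1\}$, choose $l$ with the smallest $\sigma_l$. The first
inequality in \eqref{e:block} holds because $l\ge n$. By \eqref{e:sig},
$\sigma_l\Delta/2\le E$. Hence (c) and \eqref{e:same} give
\[
\ip{x^l-x^i}{x^l}\le E+3\Delta\sigma_l\le7E,
\]
and so
\[
\|x^l-x^i\|^2=2\ip{x^l-x^i}{x^l}+\|x^i\|^2-\|x^l\|^2\le15E .
\]
Since $\|d^l\|\le\sqrt E$, the claim follows.

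\medskip
\textit{Step 3: there are infinitely many changes of side.} Call $j\ge k_0$ a
\textit{crossing} if exactly one of $s_{j-1}$ and $s_j$ is negative. Suppose
that there are only finitely many crossings. Fix $i\ge k_0$ beyond all of them,
with $\sum_{k\ge i}\delta_k\le1/100$, and let $j\to\infty$ in Step 2. By
\eqref{e:Lam}, the resulting indices $l$ tend to infinity, and
$\|x^{l+1}-x^i\|\le\frac12$. As $x^{l+1}\rightharpoonup0$, we get
$\|x^i\|\le\frac12$. But $\|x^i\|\ge1$.

\medskip
\textit{Step 4: growth between consecutive crossings.} Let $j$ be a crossing.
Some convex combination of $p^{j-1}$ and $p^j$ has the form $(0,\bar y)$. Let
$z$ be the same combination of $x^{j-1}$ and $x^j$. By \eqref{e:imp},
\begin{equation}\label{e:ybar}
\Lambda_j\bar y\ge\tfrac12 .
\end{equation}
In particular, $\Lambda_j>0$ and $\bar y>0$. Suppose that $j$ is not the first
crossing, and let $i$ be the preceding one. Define $\Delta$ and $E$ as in Step
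2, assume for now that $\Delta>0$, and take $l$ as in \eqref{e:block}. Property
(c), applied to $x^{j-1}$ and to $x^j$, yields
\begin{equation}\label{e:z}
|\ip{x^n-x^i}{z}-(\Lambda_n-\Lambda_i)\bar y|\le E\qquad(i\le n\le j).
\end{equation}
Taking $n=j$ and using $\|x^j-z\|^2\le\|d^{j-1}\|^2\le E$, we find that
\[
\|x^i-z\|^2=\|x^j-z\|^2+\|x^i\|^2-\|x^j\|^2+2\ip{x^j-x^i}{z}
\le2\Delta\bar y+4E .
\]
Now take $n=l+1$ in \eqref{e:z}. Since $\|x^{l+1}\|\le\|x^i\|$, we have
$\ip{x^{l+1}-x^i}{x^i}\le0$. Consequently,
\begin{align*}
\tfrac12\Delta\bar y-E&\le\ip{x^{l+1}-x^i}{z-x^i}
\le2\|x^{l+1}-x^i\|^2+\tfrac18\|z-x^i\|^2\\
&\le50E+\tfrac14\Delta\bar y+\tfrac12E .
\end{align*}
Thus $\Delta\bar y\le206E$, and \eqref{e:ybar} gives
\begin{equation}\label{e:ratio}
1-\frac{\Lambda_i}{\Lambda_j}\le412\sum_{k=i}^{j-1}\delta_k .
\end{equation}
This inequality also holds if $\Delta=0$.

Let $j_1<j_2<\cdots$ be all the crossings. The ratios
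$\Lambda_{j_n}/\Lambda_{j_{n+1}}$ lie in $(0,1]$, and by \eqref{e:ratio} their
distances from $1$ are summable. Their infinite product is therefore positive,
which means that $\{\Lambda_{j_n}\}$ is bounded. This contradicts
\eqref{e:Lam}.
\end{proof}

These proofs relate to earlier work in two ways. Testing a step against a later
point of the trajectory is the device by which Bruck \cite{Bruck} proved strong
convergence of gradient flows of even convex functions. Evenness controls the
term that corresponds to $\ip{w^k}{p^l}$, whereas here it is controlled by the
order of the points on a convex curve. The bound
$\sum_kk\|d^k\|^2<\infty$ in the proof of Lemma \ref{l:test} is of a type
familiar for gradient methods. For alternating proximal mappings it appears in
\cite[Theorem 3.1]{BT}.

\section{Failure of strong convergence in the next dimension}\label{s:neg}

Throughout this section $C=H_1$, and $f$ is any operator that satisfies the
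following condition.

\begin{condition}\label{c:ill}
$f(x)=M(x-\bar x)$, where $\bar x\in H_1$ and $M$ is bounded, linear,
self-adjoint and positive semidefinite, and $\ran M$ is not closed.
\end{condition}

In the construction we move the origin to $\bar x$, so that $U=I-N$.

\subsection{The cone and the linear map}

Up to the sign of the first coordinate, the \textit{exponential cone} is the
closed convex cone
\begin{equation}
K:=\operatorname{cl}\{(\xi,\eta,\zeta)\in\R^3\mid\eta>0,\
\zeta\ge\eta e^{-\xi/\eta}\}.
\end{equation}
For $s\ge0$ put
\begin{equation}
p(s):=(s,1,e^{-s}),\qquad v(s):=(-e^{-s},(1+s)e^{-s},-1).
\end{equation}
Then $p(s)\in K$ and $\ip{v(s)}{p(s)}=0$. The inequality
$e^{-t}\ge e^{-s}(1+s-t)$ shows that $\ip{v(s)}{\cdot}\le0$ on $K$. Thus $v(s)$
is normal to $K$ at $\eta p(s)$ for every $\eta\ge0$.

Since $\ran M$ is not closed, $0$ is an accumulation point of the spectrum of
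$M$. Choose points $\mu_0,\mu_1,\ldots\in(0,1)$ of the spectrum with
\begin{equation}
\mu_n\le\exp(-5/\mu_{n-1})\qquad(n\ge1).
\end{equation}
In particular, $\mu_n\le\mu_{n-1}/5$. Let $E_n$ be the spectral subspace of $M$
for the interval $(\mu_n/2,2\mu_n)$. These subspaces are nonzero, invariant
under $M$, orthogonal to each other and orthogonal to $\ker M$. Pick unit
vectors $e_n\in E_n$. For $n\ge1$ put
\[
s_n:=1/\mu_{n-1},\qquad\beta_n:=2^{-n^2},\qquad
\varepsilon_n:=\beta_{n+1}/\beta_n=2^{-2n-1}.
\]
Since $s_1>1$ and $s_{n+1}\ge e^{5s_n}$, we have, for $n\ge3$,
\begin{equation}\label{e:growth}
\mu_n\le e^{-5s_n},\qquad s_{n+1}\ge s_n^2,\qquad 1/s_n\le\beta_{n+2}.
\end{equation}
For $\tau\in\{0,1\}$ define $B:H_1\to\R^3$ by
\begin{equation}\label{e:B}
Bx:=\Bigl(\sum_{n\ge1}\beta_n\ip{x}{e_n},\
\sum_{n\ge1}\frac{\beta_n}{s_n}\ip{x}{e_n},\ \tau\ip{x}{e_0}\Bigr).
\end{equation}
If $\tau=1$, then $Be_0$, $Be_1$ and $Be_2$ are linearly independent, so $B$ is
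surjective.

To treat all our examples at once, let $D=\operatorname{diag}(D_0,1)$, where
$D_0$ is a symmetric positive definite $2\times2$ matrix. We apply Algorithm
\ref{alg} to the data
\begin{equation}\label{e:data}
A:=DB,\qquad Q:=DK,\qquad g:=0,
\end{equation}
with any $\lambda,\gamma>0$ such that $\lambda\|M\|<2$ and $\gamma L<2$. The
main case is $\tau=1$ and $D=I$. Since $B$ vanishes on $\ker M$, we have
$\Gamma=\ker M$.

Let $W:=\gamma^{-1}D^{-2}$. For $\eta,u,s\ge0$,
\begin{equation}\label{e:rule}
Bx=\eta p(s)+uWv(s)\quad\Longrightarrow\quad Sx=x-uB^*v(s).
\end{equation}
Indeed, in this situation $Ax=\eta Dp(s)+(u/\gamma)D^{-1}v(s)$, and
$D^{-1}v(s)$ is normal to $Q$ at $\eta Dp(s)$. Hence $G(Ax)=uD^{-1}v(s)$.

\subsection{The behavior of the iterates}

The next lemma shows that the algorithm turns $e_n$ into $e_{n+1}$ with a
summable error. During this turn the linear step hardly affects
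$E_n,E_{n+1},\dots$, while on $E_0,\dots,E_{n-1}$ it cancels the correction made
by $S$.

\begin{lemma}\label{l:turn}
For the data \eqref{e:data} and all large $n$, there are integers $k_n\ge1$
such that $\|R^{k_n}e_n-e_{n+1}\|=O(\varepsilon_n)$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ may depend on the data, on $\lambda$ and on
$\gamma$, but not on $n$ or on the angle $\theta$ below. Primes denote
derivatives with respect to $\theta$. We use \eqref{e:growth} freely.

\medskip
\textit{Step 1: an arc.} Let $\bar\theta:=\arctan(1/\varepsilon_n)$, so that
$\pi/2-\bar\theta\le\varepsilon_n$. For $\theta\in[0,\bar\theta]$ put
\[
a(\theta):=(\cos\theta)e_n+(\sin\theta)e_{n+1},\qquad
t:=\varepsilon_n\tan\theta\in[0,1].
\]
Then $Ba(\theta)=(\xi,\eta,0)$, where
\begin{equation}\label{e:eta}
\xi=\beta_n(1+t)\cos\theta,\qquad
\eta=\frac{\beta_n}{s_n}\Bigl(1+\frac{ts_n}{s_{n+1}}\Bigr)\cos\theta .
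\end{equation}
Define $s=s(\theta):=\xi/\eta$ and $v:=v(s)$. We have
\begin{equation}\label{e:s}
s_n\le s\le2s_n,\qquad s/s_n=1+t+O(1/s_n),\qquad s'=O(s_n^3).
\end{equation}
For the last estimate, note that $\cos\theta\ge\varepsilon_n/2$, so
$\eta\ge1/(2s_n^2)$. Also $s'=(\xi'-s\eta')/\eta$, and $|\xi'|,|\eta'|\le1$.

Let $P$ be the orthogonal projection onto $E_0\oplus\dots\oplus E_{n-1}$. By
\eqref{e:B},
\begin{equation}\label{e:Bv}
B^*v=e^{-s}\sum_{j\ge1}\beta_j\Bigl(\frac{1+s}{s_j}-1\Bigr)e_j-\tau e_0 .
\end{equation}
In the sum, the coefficient of $e_n$ is $\beta_{n+1}\tan\theta+O(1/s_n)$, by
\eqref{e:s}. The coefficient of $e_{n+1}$ is $-\beta_{n+1}+O(1/s_n)$. The terms
with $j\ge n+2$ have total norm $O(\beta_{n+2})$. Since
$1/s_n\le\beta_{n+2}\le\varepsilon_n\beta_{n+1}$, it follows that
\begin{equation}\label{e:dir}
-(I-P)B^*v=\frac{e^{-s}\beta_{n+1}}{\cos\theta}
\bigl(a'(\theta)+O(\varepsilon_n)\bigr).
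\end{equation}

\textit{Step 2: a nearby curve on which $S$ is known exactly.} On $\ran P$ the
operator $N$ has an inverse $N^{-1}$ of norm at most $2s_n/\lambda$. Define
\[
J_1:=(I-N^{-1})PB^*:\R^3\to\ran P .
\]
Then $\|J_1\|=O(s_n)$ and
\begin{equation}\label{e:J}
(I-N)(J_1-PB^*)=J_1 .
\end{equation}
By \eqref{e:Bv} and the invariance of the subspaces $E_j$, the third coordinate
of $(W-BJ_1)v$ equals $-\kappa$, where
\[
\kappa:=1/\gamma+\tau\bigl(\ip{N^{-1}e_0}{e_0}-1\bigr).
\]
This number is independent of $n$ and $\theta$, and it is positive. That is
clear if $\tau=0$. If $\tau=1$, then $L\ge1$, so $1/\gamma>\frac12$, while
$\|N\|<2$ gives $\ip{N^{-1}e_0}{e_0}>\frac12$.

The map $B$ takes $\spn\{e_n,e_{n+1}\}$ onto $\R^2\times\{0\}$. Its $2\times2$
matrix has entries of modulus at most $1$ and determinant of modulus
\[
\beta_n\beta_{n+1}(1/s_n-1/s_{n+1})\ge1/(2s_n^3).
\]
Let $\Pi$ be the orthogonal projection of $\R^3$ onto $\R^2\times\{0\}$. There
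is thus a linear map $J_2:\R^3\to\spn\{e_n,e_{n+1}\}$ with
$BJ_2=\Pi(W-BJ_1)$ and $\|J_2\|=O(s_n^4)$. Neither $J_1$ nor $J_2$ depends on
$\theta$. Put
\[
u:=\eta e^{-s}/\kappa,\qquad z(\theta):=a(\theta)+u(J_1+J_2)v .
\]
Since $BJ_2v=(W-BJ_1)v+(0,0,\kappa)$, we get
\begin{equation}\label{e:Bz}
Bz=(\xi,\eta,u\kappa)+uWv=\eta p(s)+uWv .
\end{equation}
The vectors $v(s)$ and $dv/ds$ are bounded on $[0,\infty)$. By \eqref{e:s},
both $uv$ and $(uv)'$ are therefore $O(s_n^3e^{-s_n})$. Hence
\begin{equation}\label{e:close}
\|z-a\|+\|z'-a'\|=O(s_n^7e^{-s_n})=O(\varepsilon_n).
\end{equation}

\textit{Step 3: one iteration.} By \eqref{e:Bz} and \eqref{e:rule},
\[
Sz=u(J_1-PB^*)v+y,\qquad\text{where }y:=a+uJ_2v-u(I-P)B^*v .
\]
Applying $I-N$ and using \eqref{e:J}, we obtain
\[
Rz=uJ_1v+y-Ny=z-u(I-P)B^*v-Ny .
\]
The vector $y$ has norm $O(1)$ and lies in $\bigoplus_{j\ge n}E_j$. So
$\|Ny\|=O(\mu_n)=O(e^{-5s_n})$. Let
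$\omega(\theta):=ue^{-s}\beta_{n+1}/\cos\theta$. By \eqref{e:eta} and
\eqref{e:s},
\begin{equation}\label{e:om}
s_n^{-3}e^{-4s_n}\le\kappa\,\omega(\theta)\le e^{-2s_n}.
\end{equation}
Thus $\omega=O(\varepsilon_n)$ and
$\|Ny\|/\omega=O(s_n^3e^{-s_n})=O(\varepsilon_n)$. Now \eqref{e:dir} gives
\begin{equation}\label{e:step}
Rz(\theta)=z(\theta)+\omega(\theta)\bigl(a'(\theta)+O(\varepsilon_n)\bigr).
\end{equation}

\textit{Step 4: following the curve.} Put $\theta_0:=0$ and
$\theta_{i+1}:=\theta_i+\omega(\theta_i)$, as long as the result does not exceed
$\bar\theta$. By \eqref{e:om}, the process stops at some $\theta_{k_n}$ with
$\bar\theta-\theta_{k_n}=O(\varepsilon_n)$, and $k_n\ge1$ for large $n$. From
\eqref{e:close}, $\|a''\|=1$ and $\omega=O(\varepsilon_n)$, we get, for
$i<k_n$,
\[
z(\theta_{i+1})=z(\theta_i)+\omega(\theta_i)
\bigl(a'(\theta_i)+O(\varepsilon_n)\bigr).
\]
Comparison with \eqref{e:step} shows that
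$\|Rz(\theta_i)-z(\theta_{i+1})\|=O(\varepsilon_n)(\theta_{i+1}-\theta_i)$.
Because $R$ is nonexpansive, these errors at most add up, and so
\[
\|R^{k_n}z(0)-z(\theta_{k_n})\|=O(\varepsilon_n).
\]
Finally, $z(0)=e_n+O(\varepsilon_n)$ and
$z(\theta_{k_n})=e_{n+1}+O(\varepsilon_n)$. Using the nonexpansiveness of
$R^{k_n}$ once more proves the lemma.
\end{proof}

\begin{lemma}\label{l:generic}
For the data \eqref{e:data}, the points $x$ for which $\{R^kx\}$ does not
converge strongly form an open dense subset of $H_1$. Moreover,
$\dist(e_n,\Gamma)=1$ and $\inf_k\dist(R^ke_n,\Gamma)\to1$ as $n\to\infty$.
\end{lemma}

\begin{proof}
Let $H_0:=(\ker M)^\perp=\Gamma^\perp$. The ranges of $N$ and $A^*$ lie in
$H_0$. Hence $R(H_0)\subseteq H_0$, and $R(x+z)=Rx+z$ for $z\in\ker M$. It is
therefore enough to work in $H_0$, where every orbit converges weakly to $0$ by
Lemma \ref{l:weak}. For $x\in H_0$ put
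\[
\ell(x):=\lim_k\|R^kx\|=\inf_k\dist(R^kx,\Gamma).
\]
The function $\ell$ is $1$-Lipschitz and satisfies $\ell\circ R=\ell$. It is
positively homogeneous because $Q$ is a cone. Strong convergence fails exactly
on the open set $\{\ell>0\}$.

By Lemma \ref{l:turn} and nonexpansiveness, for large $n$ and all $j>n$,
\[
\|R^{k_n+\dots+k_{j-1}}e_n-e_j\|=O(\varepsilon_n+\dots+\varepsilon_{j-1})
=O(\varepsilon_n).
\]
Letting $j\to\infty$ gives $\ell(e_n)\ge1-O(\varepsilon_n)$, so
$\ell(e_n)\to1$.

To prove density, let $\ell(x)=0$ and $t>0$. Fix $k$ with $\|R^kx\|<t/4$. Since
$Ae_n\to0$ and $Ne_n\to0$, we have $R(y+te_n)-Ry-te_n\to0$ for every $y$. By
induction, $R^k(x+te_n)-R^kx-te_n\to0$ as $n\to\infty$. For large $n$, then,
$\|R^k(x+te_n)-te_n\|<t/2$, and
\[
\ell(x+te_n)\ge t\,\ell(e_n)-t/2>0 .
\]
As $t$ was arbitrary, the proof is complete.
\end{proof}

\subsection{The counterexamples and the exact thresholds}

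We now return to the original coordinates.

\begin{theorem}\label{t:cone}
Let $C=H_1$ and let $f$ satisfy Condition \ref{c:ill}. There is a surjective
bounded linear map $A:H_1\to\R^3$ such that the SVIP with $Q=A\bar x+K$ and
$g=0$ has $\Gamma=\bar x+\ker M$, and the following statements hold for all
$\lambda\in(0,2/\|M\|)$ and $\gamma\in(0,2/L)$.

(i) The starting points for which Algorithm \ref{alg} converges weakly but not
strongly form an open dense subset of $H_1$.

(ii) For every $\varepsilon>0$ there is a starting point with
$\dist(x^0,\Gamma)=1$ and $\dist(x^k,\Gamma)\ge1-\varepsilon$ for all $k$.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{l:weak} and \ref{l:generic} with $\tau=1$ and $D=I$.
\end{proof}

\begin{theorem}\label{t:min}
Let $C=H_1$ and let $f$ satisfy Condition \ref{c:ill}. Define the convex
function $\varphi(y):=\frac12\dist^2((y,0),K)$ on $\R^2$. There is a surjective
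bounded linear map $A:H_1\to\R^2$ with the following property. For $Q=\R^2$ and
the $(1/\|M\|)$-ISM operator $g(y):=\|M\|\nabla\varphi(y-A\bar x)$, we have
$\Gamma=\bar x+\ker M$, and statements (i) and (ii) of Theorem \ref{t:cone}
hold for all $\lambda\in(0,2/\|M\|)$ and $\gamma\in(0,1/L)$.
\end{theorem}

\begin{proof}
We may assume that $\bar x=0$. Take $\tau=0$ and define $A$ by $Bx=(Ax,0)$, so
that $\|B\|^2=L$. The vector $\nabla\varphi(y)$ consists of the first two
coordinates of $(I-P_K)(y,0)$. Hence $\nabla\varphi$ is $1$-ISM and vanishes at
$0$, and $\Gamma=\ker M$. Since $T=I-\lambda g$,
\[
S=I-\tilde\gamma B^*(I-P_K)B,\qquad
\tilde\gamma:=\gamma\lambda\|M\|<2/L .
\]
So the iteration is the one for the data \eqref{e:data} with $\tau=0$, $D=I$
and step size $\tilde\gamma$. Lemmas \ref{l:weak} and \ref{l:generic} apply.
\end{proof}

The SVIP in Theorem \ref{t:min} is both a Split Minimization Problem and a
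Split Zeros Problem in the sense of \cite[Section 7.3]{CGR}.

\begin{remark}
The weak convergence theorem \cite[Theorem 6.3]{CGR} has the extra hypothesis
that $\ip{f(x)}{Ux-x^*}\ge0$ for all $x\in H_1$ and $x^*\in SOL(C,f)$. In our
examples this quantity equals $\ip{Mz}{z}-\lambda\|Mz\|^2$ with $z=x-x^*$,
which is nonnegative if $\lambda\|M\|\le1$. For such $\lambda$ and for
$\gamma L<1$, both examples satisfy every hypothesis of that theorem.
\end{remark}

\begin{theorem}\label{t:all}
Let $C=H_1$ and $f(x)=Mx-b$, with $M$ as in Condition \ref{c:data} and
$b\in\ran M$. Let $m\ge1$. Consider all $A$, $Q$, $g$, $\lambda$ and $\gamma$
that satisfy Conditions \ref{c:data} and \ref{c:steps}, and all starting
points.

(i) Algorithm \ref{alg} converges strongly in all these cases with $g=0$ if and
only if $\ran M$ is closed or $m\le2$.

(ii) It converges strongly in all these cases if and only if $\ran M$ is closed
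or $m=1$.
\end{theorem}

\begin{proof}
Sufficiency follows from Lemma \ref{l:closed} and Theorems \ref{t:line} and
\ref{t:plane}. Necessity follows from Theorems \ref{t:cone} and \ref{t:min}. To
pass to larger $m$, append zero coordinates to $A$ and $g$ and factors $\R$ to
$Q$. This does not change the iteration.
\end{proof}

The plan of turning a vector successively through the planes
$\spn\{e_n,e_{n+1}\}$, with summable losses, comes from Baillon \cite{Baillon}
and Hundal \cite{Hundal}. The use of a cone which approaches a hyperplane
extremely fast is Hundal's; see also \cite{MR,BT}. In the constructions of
Baillon and Hundal, each turn is produced by a new part of the function or
cone, placed in new coordinates. Here the three-dimensional cone $K$ produces
all the turns, and the spectrum of $M$ determines the plane in which it acts.
The flatness of $K$ along the ray through $(1,0,0)$, on which we rely, is also
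responsible for the logarithmic error bound found by Lindstrom, Louren\c co and
Pong \cite{LLP}. We do not know whether a semialgebraic set $Q$, in some finite
dimension, can replace the exponential cone.

\section{Applications}\label{s:app}

Call $Z\subseteq H_1$ a \textit{cylinder over $\R^m$} if $Z=A^{-1}(Q)$, where
$A:H_1\to\R^m$ satisfies $AA^*=I$ and $Q\subseteq\R^m$ is nonempty, closed and
convex. In this case $L=1$ and
\begin{equation}\label{e:cyl}
P_Z=I+A^*(P_Q-I)A,
\end{equation}
which is the operator $S$ for $g=0$ and $\gamma=1$.

\subsection{The projected Landweber method}

For least-squares problems with a convex constraint $Z$, Eicke \cite{Eicke}
studied the weakly convergent iteration
\begin{equation}\label{e:PL}
z^{k+1}=P_Z(z^k-\lambda f(z^k)).
\end{equation}

\begin{corollary}\label{c:PL}
Let $f(x)=Mx-b$ be as in Condition \ref{c:data}, and let $\lambda>0$ with
$\lambda\|M\|<2$.

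(i) If $Z$ is a cylinder over $\R$ or $\R^2$ which contains a zero of $f$, then
\eqref{e:PL} converges strongly from every starting point.

(ii) If $f$ satisfies Condition \ref{c:ill}, then there is a cylinder $Z$ over
$\R^3$, containing $\bar x$ and independent of $\lambda$, for which
\eqref{e:PL} fails to converge strongly from some starting point.
\end{corollary}

\begin{proof}
Take $C=H_1$. By \eqref{e:cyl}, the points $Uz^k$ form an orbit of $R=UP_Z$,
and $z^{k+1}=P_Z(Uz^k)$. So (i) follows from Theorems \ref{t:line} and
\ref{t:plane}.

For (ii), let $\bar x=0$, $\tau=1$ and $D=(BB^*)^{-1/2}$. This matrix has the
required block form because $e_0$ is a unit vector orthogonal to the other
$e_n$. The map $A=DB$ satisfies $AA^*=I$, so $Z:=A^{-1}(DK)$ is a cylinder over
$\R^3$. By Lemma \ref{l:generic}, some orbit $\{R^kx^0\}$ does not converge
strongly. With $z^0:=P_Zx^0$ we have $Uz^k=R^{k+1}x^0$, so $\{z^k\}$ does not
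converge strongly either.
\end{proof}

\subsection{The convex feasibility problem with two subspaces}

By von Neumann's theorem, alternating projections onto two closed subspaces
converge strongly. The next result tells us on how many coordinates a third,
convex, constraint may depend without spoiling this.

\begin{corollary}
Let $V_1$ and $V_2$ be closed subspaces of $H_1$.

(i) If $Z$ is a cylinder over $\R$ or $\R^2$ and
$V_1\cap V_2\cap Z\ne\emptyset$, then $\{(P_{V_1}P_{V_2}P_Z)^kx\}$ converges
strongly for every $x$.

(ii) If $V_1+V_2$ is not closed, then there are a cylinder $Z$ over $\R^3$ with
$0\in Z$ and a point $x$ for which this sequence does not converge strongly.
\end{corollary}

\begin{proof}
For (i), take $C=V_1$, $f=I-P_{V_2}$, $g=0$ and $\lambda=\gamma=1$. Then
$R=P_{V_1}P_{V_2}P_Z$ and $\Gamma\supseteq V_1\cap V_2\cap Z$, so Theorems
\ref{t:line} and \ref{t:plane} apply.

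For (ii), let $X$ be the restriction of $I-P_{V_2}$ to $V_1$. Since $V_1+V_2$
is the orthogonal sum of $V_2$ and $\ran X$, the range of $X$ is not closed.
Neither is the range of the operator $M:=X^*X=I-P_{V_1}P_{V_2}$ on $V_1$. Carry
out the construction of Corollary \ref{c:PL}(ii) in the Hilbert space $V_1$,
with $\lambda=1$, and extend $A$ by zero on $V_1^\perp$. By \eqref{e:cyl},
$P_Z$ maps $V_1$ into itself. On $V_1$ we thus have
$P_{V_1}P_{V_2}P_Z=(I-M)P_Z=R$, and Lemma \ref{l:generic} completes the proof.
\end{proof}

\end{document}
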